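\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=3.5cm,bottom=3.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\ran}{Ran}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{\textbf{Error Bounds for the Method of Simultaneous Projections with Weights Adapted to the Starting Point}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast the simultaneous projection method converges when its weights are selected after the starting point and are then kept fixed. For finitely many closed subspaces of a real Hilbert space, we show that the optimal error bound after $k$ steps is exactly $(1-\ell^2)^k$, where $\ell$ is the inclination of the subspaces. Neither their number nor the dimension enters this bound. For countably many subspaces, the dichotomy between linear and arbitrarily slow convergence becomes a trichotomy. If $\ell>0$, then every starting point has weights for which the error is $o(1/k)$. If $\ell=0$, then there are starting points which are arbitrarily slow for all weights at once. Finally, we show that the finite bound does not pass to the limit: we construct countably many subspaces with $\ell\geq 1/2$ and a starting point from which no weights give linear convergence.

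\bigskip
\noindent\textbf{Key words and phrases:} Fixed point; Friedrichs angle; Inclination; Rates of convergence; Simultaneous projection method

\bigskip
\noindent\textbf{2020 Mathematics Subject Classification:} 41A25, 41A44, 41A65, 47H10.
\end{abstract}

\section{Introduction}

Throughout, $\mathcal H$ is a real Hilbert space, $r\in\mathbb Z_+\cup\{\infty\}$, and $\{M_i\}_{i=1}^r$ are closed linear subspaces with intersection $M\neq\mathcal H$. We write $P_L$ for the orthogonal projection onto a closed subspace $L$, and $\Omega_r$ for the set of all positive weights $\omega=\{\omega_i\}_{i=1}^r$ with sum one. The method of simultaneous projections iterates the operator
\[
T_\omega:=\sum_{i=1}^r\omega_iP_{M_i}.
\]
The known optimal error bounds fix the weights and then look for the worst starting point. In this paper we reverse the order. The starting point is given, and we look for the best weights, which remain the same at every step.

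\subsection{Related Work}

The next three theorems are due to Reich and Zalas \cite[Theorems 3.2, 3.3, 5.2 and 5.4]{RZ20}. For finite $r$, they have predecessors in \cite{BGM,BDH,BK,RZ17}. Below, $\cos_\omega(\mathbf C_\omega,\mathbf D_\omega)$ is the cosine of the Friedrichs angle between the product of the $M_i$ and the diagonal in the $\omega$-weighted product space.

\begin{theorem}[Optimal Error Bound]\label{int:norm}
Let $\omega\in\Omega_r$. Then $T_\omega^kx\to P_Mx$ for all $x\in\mathcal H$, and
$\|T_\omega^k-P_M\|=\cos_\omega(\mathbf C_\omega,\mathbf D_\omega)^{2k}$ for all $k\geq1$.
\end{theorem}

Keeping the notation of \cite{RZ20}, we put
\[
A_\omega(\mathbf C_\omega^\perp):=\Big\{\sum_{i=1}^r\omega_ix_i\colon x_i\in M_i^\perp,\ \sum_{i=1}^r\omega_i\|x_i\|^2<\infty\Big\}\subset M^\perp.
\]
Convergence is called \emph{arbitrarily slow} if, for every nonnegative null sequence $\{a_k\}$, some $x$ satisfies $\|T_\omega^kx-P_Mx\|\geq a_k$ for all $k\geq1$.

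\begin{theorem}[Dichotomy]\label{int:dich}
Either $A_\omega(\mathbf C_\omega^\perp)$ is closed and $\|T_\omega-P_M\|<1$ for every $\omega\in\Omega_r$, or else, for every $\omega\in\Omega_r$, this set is not closed and the convergence is arbitrarily slow.
\end{theorem}

\begin{theorem}[Polynomial Rate]\label{int:poly}
If $x\in A_\omega(\mathbf C_\omega^\perp)$, then $\|T_\omega^kx-P_Mx\|=O(k^{-1/2})$.
\end{theorem}

In the second alternative of Theorem \ref{int:dich}, the slow point is produced after $\omega$ has been fixed. The theorem does not tell us whether other weights would treat that point better.

Our answer involves the \emph{inclination} of the subspaces,
\[
\ell:=\inf_{y\notin M}\frac{\sup_i d(y,M_i)}{d(y,M)}\in[0,1],
\]
considered for finite $r$ by Badea, Grivaux and M\"uller \cite[Definition 3.8]{BGM}. The condition $\ell>0$ is also known as linear regularity. It is elementary that
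\begin{equation}\label{int:gap}
1-\ell^2\leq\|T_\omega-P_M\|\leq1-\ell^2\inf_i\omega_i;
\end{equation}
compare with \cite[Proposition 3.9]{BGM}. The upper bound deteriorates with $r$ and is void for $r=\infty$. One may optimize the weights against the worst starting point, as is done for related methods in \cite{DSP,Sharma}. In general this does not give $1-\ell^2$, because the S-lemma fails for several quadratic forms \cite{PT}. Its approximate version, due to Nemirovski, Roos and Terlaky \cite{NRT}, loses a factor of order $\log r$ in $\ell^2$.

The inclination also governs remotest projections, which select a subspace anew at each step. For them, the Pythagorean theorem gives the bound $(1-\ell^2)^{k/2}$. Borodin and Kopeck\'a \cite{BK} established a dichotomy for this method and for greedy approximation. For two subspaces and equal weights, the dependence of the rate on the starting point is analyzed in \cite{RZ23}. For a randomized method with infinitely many subspaces, Griebel and Oswald \cite{GO} obtained the order $k^{-1/2}$ on classes of points which depend on the sampling distribution. We know of no earlier study of the best fixed weights for a given starting point.

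\subsection{Contribution and Organization of the Paper}

Section \ref{sec:pre} contains notation and a lemma on moments. In Section \ref{sec:finite} we prove that, for finite $r$,
\begin{equation}\label{int:main}
\sup_{\|x\|\leq1}\ \inf_{\omega\in\Omega_r}\|T_\omega^kx-P_Mx\|=(1-\ell^2)^k,\qquad k=1,2,\ldots,
\end{equation}
and that the weights can be taken independent of $k$. Thus the dependence on $r$ disappears completely, and fixed weights achieve the square of the above bound for remotest projections. We also find the optimal bound when $d$ starting points have to share their weights. For $d>r$ it coincides with the best bound available from Theorem \ref{int:norm}.

In Section \ref{sec:tri} we allow $r=\infty$. When $\ell>0$, every starting point admits weights with error $o(1/k)$, even if each fixed choice of weights converges arbitrarily slowly. Moreover, \eqref{int:main} survives in a summed form with the sharp constant $\ell^{-2}$. When $\ell=0$, a single point can be slow for all weights. Hence the second alternative of Theorem \ref{int:dich} splits in two.

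Since $r$ is absent from the right-hand side of \eqref{int:main}, one might expect this formula to hold for $r=\infty$. In Section \ref{sec:counter} we show that it does not. We construct subspaces with $\ell\geq1/2$ and a point whose error is at least $\exp(-Ck^{2/3}\log(k+1))$ for all weights and all $k$. We do not determine the exact worst-case order between this bound and $1/k$. A standard family of operators needed in the construction is recalled in the Appendix.

\section{Preliminaries}\label{sec:pre}

Let $\overline\Omega_r$ be the set of all nonnegative weights with sum one. We define $T_\omega$ for $\omega\in\overline\Omega_r$ by the same formula. This operator is self-adjoint, $0\leq T_\omega\leq I$, and $T_\omega P_M=P_MT_\omega=P_M$. Therefore $M^\perp$ is invariant and
\[
T_\omega^kx-P_Mx=T_\omega^k(x-P_Mx),
\]
so it is enough to consider starting points in $M^\perp$. Put
\[
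Q_i:=I-P_{M_i}\qquad\text{and}\qquad p(y):=\sup_i\|Q_iy\|.
\]
Then $p$ is a seminorm, $p(y)\leq\|y\|$, and $\ell$ is the infimum of $p$ over the unit sphere of $M^\perp$. For all $\omega\in\overline\Omega_r$ and $y\in\mathcal H$, we have
\begin{equation}\label{eq:basic}
\langle(I-T_\omega)y,y\rangle=\sum_{i=1}^r\omega_i\|Q_iy\|^2\leq p(y)^2
\qquad\text{and}\qquad\|y-T_\omega y\|\leq p(y).
\end{equation}
In particular, this gives \eqref{int:gap}.

\begin{lemma}\label{lem:mom}
Let $T$ be self-adjoint with $0\leq T\leq I$, let $q\geq0$, and put $m_j:=\langle T^jx,x\rangle$.
\begin{enumerate}[(i)]
\item If $\|x\|=1$, then $\|T^kx\|\geq m_k\geq m_1^k$ for all $k\geq1$.
\item If $m_{2n+1}\leq qm_{2n}$, then $\|T^kx\|\leq q^k\|x\|$ for $k=1,\ldots,n$.
\item If $\|T^kx\|=O(q^k)$, then $x$ belongs to the spectral subspace of $T$ associated with $[0,q]$.
\end{enumerate}
\end{lemma}

\begin{proof}
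Write $m_j=\int t^j\,d\mu(t)$, where $\mu$ is the spectral measure of $x$, which is supported in $[0,1]$. Part (i) follows from the Cauchy--Schwarz and Jensen inequalities.

For (ii), note that $m_j^2\leq m_{j-1}m_{j+1}$. Hence $m_{j+1}\leq qm_j$ implies $m_j\leq qm_{j-1}$, trivially so if $m_j=0$. Descending from $j=2n$, we obtain $\|T^kx\|^2=m_{2k}\leq q^{2k}m_0$ for $k\leq n$.

For (iii), if $s>q$, then $\mu([s,1])\leq s^{-2k}\|T^kx\|^2\to0$.
\end{proof}

The lower bound in \eqref{int:gap} may be very far from the truth for all weights.

\begin{example}\label{ex:hyper}
Let $M_i:=\{u_i\}^\perp$, where $\|u_i\|=1$. Then $I-T_\omega$ has trace one.
\begin{enumerate}[(a)]
\item Let $\mathcal H=\mathbb R^d$ and let the $u_i$ form a fine finite net of the unit sphere. Then $1-\ell^2$ is as small as we please, whereas $\|T_\omega-P_M\|\geq1-1/d$ for all $\omega$.
\item Let $\mathcal H=\ell^2(\mathbb Z_+)$ and let the $u_i$ be dense in the unit sphere. Then $\ell=1$. However, $I-T_\omega$ is compact, so $\|T_\omega-P_M\|=1$ for all $\omega$.
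\end{enumerate}
\end{example}

\section{Finitely Many Subspaces}\label{sec:finite}

In this section $r\in\mathbb Z_+$. The idea is to find weights which are concentrated on the subspaces farthest from the $n$th iterate that these same weights produce. Lemma \ref{lem:mom} then carries the resulting estimate back to all the earlier iterates.

\begin{theorem}[Adapted Weights]\label{th:adapted}
Let $x\in\mathcal H$, $\beta\in\Omega_r$ and $\varepsilon\in[0,1)$. There is $\omega\in\overline\Omega_r$ such that $\omega_i\geq\varepsilon\beta_i$ for all $i$ and
\begin{equation}\label{eq:adapted}
\|T_\omega^kx-P_Mx\|\leq\big(1-(1-\varepsilon)\ell^2\big)^k\,\|x-P_Mx\|\qquad\text{for all }k\geq1.
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $x\in M^\perp$. Put $q:=1-(1-\varepsilon)\ell^2$ and $\omega(\lambda):=\varepsilon\beta+(1-\varepsilon)\lambda$ for $\lambda\in\overline\Omega_r$. Fix $n\geq1$ and define a continuous map $g\colon\overline\Omega_r\to\mathbb R^r$ by
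\[
g_i(\lambda):=\|Q_iT_{\omega(\lambda)}^nx\|^2.
\]
We use the classical argument for solving variational inequalities; compare with \cite{HS}. Let $\Pi$ be the metric projection of $\mathbb R^r$ onto $\overline\Omega_r$. By Brouwer's theorem, there is $\lambda$ with $\lambda=\Pi(\lambda+g(\lambda))$. This means that $\langle g(\lambda),\mu-\lambda\rangle\leq0$ for all $\mu\in\overline\Omega_r$, that is,
\[
\sum_{i=1}^r\lambda_ig_i(\lambda)=\max_ig_i(\lambda).
\]
Let $T:=T_{\omega(\lambda)}$ and $u:=T^nx\in M^\perp$. By \eqref{eq:basic},
\[
\langle(I-T)u,u\rangle\geq(1-\varepsilon)\sum_{i=1}^r\lambda_i\|Q_iu\|^2=(1-\varepsilon)p(u)^2\geq(1-\varepsilon)\ell^2\|u\|^2.
\]
In the notation of Lemma \ref{lem:mom}, this reads $m_{2n+1}\leq qm_{2n}$. Hence the set
\[
\Lambda_n:=\{\lambda\in\overline\Omega_r\colon\|T_{\omega(\lambda)}^kx\|\leq q^k\|x\|\text{ for }k=1,\ldots,n\}
\]
is nonempty. The sets $\Lambda_n$ are compact and decreasing, so they have a common point $\lambda$. The weights $\omega(\lambda)$ satisfy \eqref{eq:adapted}.
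\end{proof}

\begin{theorem}[Optimal Error Bound]\label{th:exact}
For every $k\geq1$,
\[
\sup_{\|x\|\leq1}\ \inf_{\omega\in\Omega_r}\|T_\omega^kx-P_Mx\|=(1-\ell^2)^k.
\]
\end{theorem}

\begin{proof}
The inequality ``$\leq$'' follows from Theorem \ref{th:adapted} by letting $\varepsilon\downarrow0$. If $x\in M^\perp$ is a unit vector, then Lemma \ref{lem:mom} (i) and \eqref{eq:basic} give
\begin{equation}\label{eq:lower}
\|T_\omega^kx\|\geq\langle T_\omega^kx,x\rangle\geq(1-p(x)^2)^k\qquad\text{for all }\omega\in\overline\Omega_r.
\end{equation}
Taking the supremum over such $x$, we obtain ``$\geq$''.
\end{proof}

\begin{remark}
By Lemma \ref{lem:mom} (iii), the case $\varepsilon=0$ of Theorem \ref{th:adapted} has a spectral meaning. The operator $T_\omega$ may well have spectrum in $(1-\ell^2,1]$, but the weights can be arranged so that $x-P_Mx$ is orthogonal to the whole corresponding spectral subspace.

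Zero weights may be needed for this. For three lines in $\mathbb R^2$ at mutual angles $\pi/3$, we have $\ell^2=3/4$. If $x$ is a unit vector in $M_3$, then $\langle T_\omega x,x\rangle=\frac14+\frac34\omega_3$, so the bound $4^{-k}$ forces $\omega_3=0$.
\end{remark}

We next connect Theorems \ref{th:exact} and \ref{int:norm}. For $d\in\mathbb Z_+$, let $\ell_d$ be the inclination of the subspaces $M_i^d$ of $\mathcal H^d$, that is,
\[
\ell_d^2=\inf\Big\{\max_i\sum_{j=1}^d\|Q_iy_j\|^2\colon y_j\in M^\perp,\ \sum_{j=1}^d\|y_j\|^2=1\Big\}.
\]

\begin{theorem}[Several Starting Points]\label{th:several}
Let $X$ range over the subspaces of $\mathcal H$ of dimension at most $d$. Then
\[
\sup_X\ \inf_{\omega\in\Omega_r}\big\|(T_\omega^k-P_M)|_X\big\|=(1-\ell_d^2)^k,\qquad k\geq1.
\]
Moreover, if $d>r$, then $1-\ell_d^2=\inf_{\omega\in\Omega_r}\cos_\omega(\mathbf C_\omega,\mathbf D_\omega)^2$.
\end{theorem}

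\begin{proof}
Let $x_1,\ldots,x_d$ span $X$, let $\varepsilon\in(0,1)$ and put $q:=1-(1-\varepsilon)\ell_d^2$. Theorem \ref{th:adapted}, applied in $\mathcal H^d$, gives $\omega\in\Omega_r$ with $\|T_\omega^k(x_j-P_Mx_j)\|=O(q^k)$ for all $j$. By Lemma \ref{lem:mom} (iii), $(I-P_M)X$ lies in the spectral subspace of $T_\omega$ associated with $[0,q]$. This proves ``$\leq$''.

Conversely, let $y_j\in M^\perp$ satisfy $\sum_j\|y_j\|^2=1$, and let $X$ be their span. Then $\|T_\omega^k|_X\|^2\geq\sum_j\|T_\omega^ky_j\|^2$, and ``$\geq$'' follows from \eqref{eq:lower} in $\mathcal H^d$.

Finally, let $S\subset\mathbb R^r$ consist of the vectors $\{\|Q_iy\|^2\}_{i=1}^r$, where $y\in M^\perp$ and $\|y\|=1$. The infimum defining $\ell_d^2$ runs over the convex combinations of $d$ points of $S$. For $d>r$, these fill $\conv S$ by Carath\'eodory's theorem. The minimax theorem then yields
\[
\ell_d^2=\inf_{s\in\conv S}\ \max_{\omega\in\overline\Omega_r}\langle\omega,s\rangle
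=\max_{\omega\in\overline\Omega_r}\ \inf_{s\in S}\langle\omega,s\rangle
=1-\inf_{\omega\in\Omega_r}\|T_\omega-P_M\|,
\]
and it remains to use Theorem \ref{int:norm}.
\end{proof}

\section{Infinitely Many Subspaces: a Trichotomy}\label{sec:tri}

From now on we allow $r=\infty$, in which case $\overline\Omega_r$ is not compact. We replace the fixed point argument by convex minimization. In finite dimensions, the equation $x=\sum_i\omega_iQ_iy$ solved below is essentially the optimality condition in Elfving's theorem on experimental design \cite{Elfving}. In infinite dimensions, minimization only gives an approximate solution, because the weights may escape to infinity. We remove the error by successive corrections.

\begin{lemma}\label{lem:step}
Assume that $\ell>0$. Let $B\geq0$ be a bounded self-adjoint operator on $M^\perp$, let $\eta>0$ and let $x\in M^\perp$. There is $y\in M^\perp$ such that:
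\begin{enumerate}[(i)]
\item $x$ belongs to the closure of $\{By+\eta Qy\colon Q\in\conv\{Q_i\}_{i=1}^r\}$;
\item $p(y)\leq\|x\|/(\eta\ell)$;
\item $p(y)\leq p(z)+2\|x-Bz\|/(\eta\ell)$ for all $z\in M^\perp$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $M^\perp$, define
\[
\varphi_i(z):=\langle(B+\eta Q_i)z,z\rangle-2\langle x,z\rangle,\qquad
\varphi(z):=\sup_i\varphi_i(z)=\langle Bz,z\rangle+\eta p(z)^2-2\langle x,z\rangle.
\]
The function $\varphi$ is convex and continuous. It is coercive because $p(z)\geq\ell\|z\|$. Let $y$ be a minimizer.

If (i) fails, the separation theorem gives a unit vector $w\in M^\perp$ and $\delta>0$ such that $\langle By+\eta Q_iy-x,w\rangle\leq-\delta$ for all $i$. Then, for $t>0$ and all $i$,
\[
\varphi_i(y+tw)\leq\varphi(y)-2t\delta+t^2(\|B\|+\eta).
\]
For small $t$, this contradicts the choice of $y$.

The function $t\mapsto\varphi(ty)$ is minimal at $t=1$. Hence $\langle By,y\rangle+\eta p(y)^2=\langle x,y\rangle\leq\|x\|p(y)/\ell$, which gives (ii).

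Finally, we combine $\varphi(y)\leq\varphi(z)$ with $\langle By,y\rangle-\langle Bz,z\rangle\geq2\langle Bz,y-z\rangle$ and obtain
\[
\eta\big(p(y)^2-p(z)^2\big)\leq2\langle x-Bz,y-z\rangle\leq\frac2\ell\|x-Bz\|\big(p(y)+p(z)\big).
\]
This gives (iii).
\end{proof}

\begin{theorem}[Polynomial Rate]\label{th:poly}
Assume that $\ell>0$. For every $x\in\mathcal H$ and $c>\ell^{-2}$, there are $\omega\in\Omega_r$ and $y\in M^\perp$ such that
\begin{equation}\label{eq:source}
x-P_Mx=(I-T_\omega)y\qquad\text{and}\qquad\|y\|\leq c\|x\|.
\end{equation}
For these weights,
\begin{equation}\label{eq:rate}
\|T_\omega^kx-P_Mx\|\leq\frac{c\|x\|}{ek}\quad(k\geq1)\qquad\text{and}\qquad\lim_{k\to\infty}k\|T_\omega^kx-P_Mx\|=0.
\end{equation}
Moreover, if a divergent series is assigned the norm $\infty$, then
\begin{equation}\label{eq:sum}
\sup_{\|x\|\leq1}\ \inf_{\omega\in\Omega_r}\Big\|\sum_{k=0}^\infty(T_\omega^kx-P_Mx)\Big\|=\frac1{\ell^2}=\sum_{k=0}^\infty(1-\ell^2)^k.
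\end{equation}
\end{theorem}

\begin{proof}
We may assume that $x\in M^\perp$ and $\|x\|=1$, and we regard all operators as acting on $M^\perp$. Choose $\varepsilon\in(0,1/2)$ with $(1-2\varepsilon)^{-1}+\varepsilon\leq c\ell^2$. Fix $\beta\in\Omega_r$ and put
\[
B_0:=\varepsilon\sum_{i=1}^r\beta_iQ_i,\qquad\eta_1:=1-2\varepsilon,\qquad\eta_n:=2^{1-n}\varepsilon\quad(n\geq2),
\]
so that $\varepsilon+\sum_n\eta_n=1$. Given $B_{n-1}$, let $y_n$ be provided by Lemma \ref{lem:step} for $B=B_{n-1}$ and $\eta=\eta_n$. By part (i), there is a finitely supported $\lambda^{(n)}\in\overline\Omega_r$ such that
\[
B_n:=B_{n-1}+\eta_n\sum_{i=1}^r\lambda_i^{(n)}Q_i\qquad\text{satisfies}\qquad\|x-B_ny_n\|\leq2^{-n-1}\varepsilon\eta_{n+1}.
\]
By part (ii), $p(y_1)\leq1/((1-2\varepsilon)\ell)$. By part (iii) with $z=y_n$, we have $p(y_{n+1})\leq p(y_n)+2^{-n}\varepsilon/\ell$. Consequently, $\|y_n\|\leq p(y_n)/\ell\leq c$ for all $n$.

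Let $\omega:=\varepsilon\beta+\sum_n\eta_n\lambda^{(n)}\in\Omega_r$. Then $B_n\to I-T_\omega$ in the operator norm, and so $(I-T_\omega)y_n\to x$. Any weak cluster point $y$ of $\{y_n\}$ satisfies \eqref{eq:source}.

Now $T_\omega^kx=T_\omega^k(I-T_\omega)y$. On $[0,1]$, the functions $kt^k(1-t)$ are bounded by $1/e$ and tend pointwise to zero. Thus \eqref{eq:rate} follows from the spectral theorem and dominated convergence.

Furthermore, $\sum_{k<n}T_\omega^kx=y-T_\omega^ny\to y$ by Theorem \ref{int:norm}. This proves ``$\leq$'' in \eqref{eq:sum}. Conversely, inequality \eqref{eq:lower} does not require $r$ to be finite. For a unit vector $x\in M^\perp$ and any $\omega$ for which the series converges, it gives
\[
\Big\|\sum_{k=0}^\infty T_\omega^kx\Big\|\geq\sum_{k=0}^\infty\langle T_\omega^kx,x\rangle\geq p(x)^{-2}.
\]
The supremum of the right-hand side is $\ell^{-2}$.
\end{proof}

When $\ell=0$, the usual gliding hump argument for arbitrarily slow convergence (compare with \cite{BGM,BK}) can be carried out uniformly in the weights.

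\begin{proposition}\label{prop:slow}
Assume that $\ell=0$, and let $\{a_k\}$ be a nonnegative null sequence. There is $x\in M^\perp$ such that $\|T_\omega^kx\|\geq a_k$ for all $k\geq1$ and all $\omega\in\overline\Omega_r$.
\end{proposition}

\begin{proof}
By scaling, we may assume that $a_k\leq1$. Choose $0=k_0<k_1<\ldots$ so that $a_k\leq4^{-n}$ for $k>k_n$. Choose unit vectors $y_0,y_1,\ldots\in M^\perp$ with $p(y_n)\leq4^{-n-1}/k_{n+1}$. Changing their signs one after another, we arrange that $\langle\sum_{j<n}4^{-j}y_j,y_n\rangle\geq0$. Put $x:=3\sum_{j\geq0}4^{-j}y_j$. Then $\|x\|\leq4$ and
\[
\langle x,y_n\rangle\geq3\Big(4^{-n}-\sum_{j>n}4^{-j}\Big)=2\cdot4^{-n}.
\]
By \eqref{eq:basic}, $\|y_n-T_\omega^ky_n\|\leq kp(y_n)$. Hence, for $k_n<k\leq k_{n+1}$,
\[
\|T_\omega^kx\|\geq\langle x,T_\omega^ky_n\rangle\geq2\cdot4^{-n}-4kp(y_n)\geq4^{-n}\geq a_k.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:equiv}
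Each of the conditions below implies the other three:
\begin{enumerate}[(i)]
\item $\ell>0$;
\item $\bigcup_{\omega\in\Omega_r}\ran(I-T_\omega)=M^\perp$;
\item $\bigcup_{\omega\in\Omega_r}A_\omega(\mathbf C_\omega^\perp)=M^\perp$;
\item there is a positive null sequence $\{a_k\}$ such that every $x\in\mathcal H$ admits $\omega\in\Omega_r$ with $\|T_\omega^kx-P_Mx\|=O(a_k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $(I-T_\omega)y=\sum_i\omega_iQ_iy$, we have $\ran(I-T_\omega)\subset A_\omega(\mathbf C_\omega^\perp)\subset M^\perp$. Together with Theorem \ref{th:poly}, this shows that (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii). Theorem \ref{int:poly} gives (iii) $\Rightarrow$ (iv). If $\ell=0$, then Proposition \ref{prop:slow}, applied to $\{\sqrt{a_k}\}$, contradicts (iv).
\end{proof}

\begin{theorem}[Trichotomy]\label{th:tri}
Every family $\{M_i\}_{i=1}^r$ falls under precisely one of three cases.
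\begin{enumerate}[(i)]
\item All the sets $A_\omega(\mathbf C_\omega^\perp)$ are closed. Then $\ell>0$, and the convergence is linear for all weights.
\item None of these sets is closed, and $\ell>0$. Then the convergence is arbitrarily slow for each fixed $\omega\in\Omega_r$, but every starting point has weights in $\Omega_r$ for which the error is $o(1/k)$.
\item $\ell=0$. Then the convergence is arbitrarily slow, and the slow starting point can be chosen independently of the weights.
\end{enumerate}
Case (ii) can occur only when $r=\infty$.
\end{theorem}

\begin{proof}
By \eqref{int:gap}, the inequality $\|T_\omega-P_M\|<1$ implies that $\ell>0$, and the converse holds for finite $r$. The assertions now follow from Theorem \ref{int:dich}, Theorem \ref{th:poly} and Proposition \ref{prop:slow}.
\end{proof}

Example \ref{ex:hyper} (b) shows that case (ii) does occur.

\section{Failure of Linear Convergence for $r=\infty$}\label{sec:counter}

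The proof of Theorem \ref{th:adapted} rests on Brouwer's theorem. In noncompact convex sets, even Lipschitz self-maps may have no approximate fixed points \cite{LS}. We turn this phenomenon into a family of subspaces in two steps. First we construct a unit vector $F(D)$ on which the operator $D$ is always small. Then we make the simultaneous projection method itself transport the starting point to $F(D)$, where $D$ is determined by the weights. The second step is modeled on the Feynman--Kitaev clock construction \cite{KSV}.

Fix an integer $N\geq256$ and put
\[
\theta:=N^{-1/2}\leq\tfrac1{16},\qquad\tau:=\sqrt\theta\leq\tfrac14.
\]
Let $K$, $K^{(n)}$, $E$, $\{e_n\}$, $f$ and $\Gamma$ be as in Lemma \ref{lem:car} of the Appendix, and let $L:=K^{\otimes N}$ be the Hilbert tensor power. We identify $L\otimes L$ with the space of Hilbert--Schmidt operators on $L$ and write $\|\cdot\|_2$ for its norm. For a unit vector $v$, the operator $v\otimes v$ is then the projection onto $\mathbb Rv$.

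Starting from $L_0:=\{0\}$, define recursively
\[
n_h:=1+(\dim L_h)^2,\qquad E_h:=\operatorname{span}\{e_1,\ldots,e_{n_h}\},\qquad L_{h+1}:=(K^{(n_h)})^{\otimes N}.
\]
The subspaces $L_h$ and $E_h$ increase strictly, and their unions are dense in $L$ and $E$, respectively. Since the dimensions agree, there is a unitary operator $V\colon L\otimes L\to E\cap\{e_1\}^\perp$ which maps $L_h\otimes L_h$ onto $E_h\cap\{e_1\}^\perp$ for every $h$. For $D\in L\otimes L$, put
\[
\psi(D):=\frac{e_1+VD}{\sqrt2},\qquad\hat\psi(D):=\frac{\psi(D)}{\|\psi(D)\|},\qquad F(D):=\hat\psi(D)^{\otimes N}\in L.
\]
Note that $\psi$ is affine, $\|\psi(D)\|\geq1/\sqrt2$, and $\|\psi(v\otimes v)\|=1$ whenever $\|v\|=1$.

\begin{lemma}\label{lem:hide}
If $\|D\|_2\leq1$, then the unit vector $F=F(D)$ satisfies $\langle DF,F\rangle\leq2\theta$.
\end{lemma}

\begin{proof}
Let $g_{-1}:=0$ and, for $h\geq0$, let
\[
g_h:=\|P_{E_h}\hat\psi(D)\|^2=\frac{1+\|P_{L_h\otimes L_h}D\|_2^2}{1+\|D\|_2^2}.
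\]
This is a nondecreasing sequence in $[0,1]$. By Lemma \ref{lem:car} (ii) and the definition of $L_h$, we have $\|P_{L_h}F\|^2=g_{h-1}^N$ for all $h\geq0$.

Let $\Delta_h:=P_{L_{h+1}\otimes L_{h+1}}-P_{L_h\otimes L_h}$. These projections are pairwise orthogonal and sum to the identity of $L\otimes L$. Moreover,
\[
\|\Delta_hD\|_2^2\leq2(g_{h+1}-g_h),\qquad
\|\Delta_h(F\otimes F)\|_2^2=g_h^{2N}-g_{h-1}^{2N}\leq2g_h^N(g_h^N-g_{h-1}^N).
\]
By the Cauchy--Schwarz inequality,
\begin{align*}
\langle DF,F\rangle&=\sum_{h\geq0}\langle\Delta_hD,\Delta_h(F\otimes F)\rangle
\leq2\Big(\sum_{h\geq0}g_h^N(g_{h+1}-g_h)\Big)^{1/2}\Big(\sum_{h\geq0}(g_h^N-g_{h-1}^N)\Big)^{1/2}\\
&\leq2\Big(\int_0^1t^N\,dt\Big)^{1/2}\leq2\theta.\qedhere
\end{align*}
\end{proof}

No continuous unit vector field $F$ can have this property in finite dimensions. Indeed, the map $D\mapsto F(D)\otimes F(D)$ would have a fixed point among the positive operators of trace one, and there $\langle DF,F\rangle=1$.

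We now define the subspaces. For $\psi\in E$ and $j=1,\ldots,N$, let $U_j(\psi)$ be the operator on $L$ which acts as $\Gamma(\psi)$ on the $j$th factor and as the identity on the others. It depends linearly and continuously on $\psi$. When $\|\psi\|=1$, the operators $U_1(\psi),\ldots,U_N(\psi)$ are commuting self-adjoint involutions, and
\begin{equation}\label{eq:create}
U_1(\psi)\cdots U_N(\psi)f^{\otimes N}=\psi^{\otimes N}.
\end{equation}
Let $\mathcal H_N$ be the direct sum of $2N+1$ copies of $L$, with elements $y=(y_0,\ldots,y_{2N})$, and let $x_N:=(f^{\otimes N},0,\ldots,0)$. For a unit vector $v\in L$, define
\begin{align*}
G_N&:=\{y\colon y_{2j-1}=\tau y_{2j},\ j=1,\ldots,N\},\\
G_N(v)&:=\{y\colon y_{2j-2}=\tau U_j(\psi(v\otimes v))y_{2j-1},\ j=1,\ldots,N,\ \ \langle y_{2N},v\rangle=0\}.
\end{align*}
In each of these subspaces, the constraints involve disjoint groups of coordinates. If $U$ is a self-adjoint involution, then the subspace $G:=\{(\tau Uu,u)\colon u\in L\}$ of $L\oplus L$ satisfies
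\begin{equation}\label{eq:graph}
P_G=\frac1{1+\theta}\begin{pmatrix}\theta I&\tau U\\\tau U&I\end{pmatrix},\qquad
d\big((u,w),G\big)^2=\frac{\|u-\tau Uw\|^2}{1+\theta}.
\end{equation}

\begin{lemma}\label{lem:regular}
Let $\mathcal V$ be dense in the unit sphere of $L$. For every $y\in\mathcal H_N$, there is $v\in\mathcal V$ such that
\[
d(y,G_N)^2+d(y,G_N(v))^2\geq\tfrac12\|y\|^2.
\]
\end{lemma}

\begin{proof}
Choose $v\in\mathcal V$ with $\langle y_{2N},v\rangle^2\geq\|y_{2N}\|^2/(1+\theta)$. Put $R_{2j-1}:=U_j(\psi(v\otimes v))$ and $R_{2j}:=I$, and let $z:=(R_1y_1,\ldots,R_{2N}y_{2N},0)$. Then $\|z\|\leq\|y\|$. By \eqref{eq:graph}, the sum of the squared distances is
\[
\sum_{m=1}^{2N}\frac{\|y_{m-1}-\tau R_my_m\|^2}{1+\theta}+\langle y_{2N},v\rangle^2
\geq\frac{\|y-\tau z\|^2}{1+\theta}\geq\frac{(1-\tau)^2}{1+\theta}\|y\|^2\geq\frac9{17}\|y\|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:chain}
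Let $v_1,v_2,\ldots$ be unit vectors in $L$, let $a,b_1,b_2,\ldots\geq0$ have sum one, and put $T:=aP_{G_N}+\sum_ib_iP_{G_N(v_i)}$. Then
\[
\|T^kx_N\|\geq N^{-2N}(1-3\theta)^k\qquad\text{for all }k\geq1.
\]
\end{lemma}

\begin{proof}
Let $b:=1-a$. Since $x_N\in G_N$, we have $\langle Tx_N,x_N\rangle\geq a$. If $b<\theta$, then Lemma \ref{lem:mom} (i) gives $\|T^kx_N\|\geq(1-\theta)^k$, as required. Assume from now on that $b\geq\theta$, and put
\[
D:=\frac1b\sum_ib_i\,v_i\otimes v_i,\qquad\rho:=\|\psi(D)\|\geq\frac1{\sqrt2},\qquad U_j:=U_j(\hat\psi(D)).
\]
Then $0\leq D\leq I$ and $\|D\|_2\leq1$. Because $\psi$ is affine,
\[
\sum_ib_iU_j(\psi(v_i\otimes v_i))=b\rho\,U_j.
\]

By \eqref{eq:graph}, $T$ is a symmetric tridiagonal block matrix. Its off-diagonal blocks are
\[
T_{2j-2,2j-1}=\frac{b\rho\tau}{1+\theta}U_j,\qquad T_{2j-1,2j}=\frac{a\tau}{1+\theta}I\qquad(j=1,\ldots,N).
\]
Its diagonal blocks, except for the last one, are nonnegative multiples of $I$. We need only
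\[
T_{1,1}=\frac{b+a\theta}{1+\theta}I,\qquad T_{2N,2N}=\frac a{1+\theta}I+b(I-D).
\]

Let $W_0:=I$ and $W_{2j-1}=W_{2j}:=U_1\cdots U_j$, and let $W$ be the block diagonal involution with entries $W_0,\ldots,W_{2N}$. Then $Wx_N=x_N$. The matrix $WTW$ is obtained from $T$ by replacing each $U_j$ by $I$, and $D$ by $D':=W_{2N}DW_{2N}$. All its blocks are therefore functions of $D'$.

Let $J(t)$ be the scalar matrix obtained from $WTW$ by substituting $t\in[0,1]$ for $D'$ and $1$ for $I$. All the entries of $J(t)$ are nonnegative. If $\mu$ is the spectral probability measure of $f^{\otimes N}$ with respect to $D'$, then
\begin{equation}\label{eq:fibre}
\|T^nx_N\|^2=\int\sum_{m=0}^{2N}\big(J(t)^n\big)_{m,0}^2\,d\mu(t),\qquad n\geq1.
\end{equation}
By \eqref{eq:create} and Lemma \ref{lem:hide},
\begin{equation}\label{eq:mean}
\int t\,d\mu(t)=\langle DF(D),F(D)\rangle\leq2\theta.
\end{equation}

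An entry of $J(t)^n$ is a sum of nonnegative products over paths, so it is bounded below by any one of them. Since $\rho/(1+\theta)\geq1/4\geq\tau$, we have $J(t)_{2j-2,2j-1}\geq\theta^2$. Similarly, $J(t)_{2j-1,2j}\geq\theta^2$ if $a\geq\theta$. We distinguish two cases.

If $a<\theta$, we use the path which moves from $0$ to $1$ and stays there. As $J(t)_{1,1}\geq(1-\theta)/(1+\theta)\geq1-2\theta$, formula \eqref{eq:fibre} gives
\[
\|T^kx_N\|\geq\|T^{k+1}x_N\|\geq\theta^2(1-2\theta)^k.
\]

If $a\geq\theta$, we use the path which moves from $0$ to $2N$ and stays there. We have $J(t)_{2N,2N}\geq(1-\theta-t)_+$, where $s_+:=\max\{s,0\}$. By \eqref{eq:fibre}, Jensen's inequality and \eqref{eq:mean},
\[
\|T^kx_N\|^2\geq\|T^{k+2N}x_N\|^2\geq\theta^{8N}\int(1-\theta-t)_+^{2k}\,d\mu(t)\geq\theta^{8N}(1-3\theta)^{2k}.
\]
Since $\theta^{4N}=N^{-2N}$, the assertion holds in both cases.
\end{proof}

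\begin{theorem}[No Linear Rate]\label{th:counter}
There are closed subspaces $\{M_i\}_{i=1}^\infty$ of a separable real Hilbert space with $M=\{0\}$ and $\ell\geq1/2$, a point $x$ with $\|x\|\leq1$, and a constant $C$ such that
\[
\|T_\omega^kx\|\geq\exp\big(-Ck^{2/3}\log(k+1)\big)\qquad\text{for all }k\geq1\text{ and all }\omega\in\overline\Omega_\infty.
\]
In particular, no weights give linear convergence from $x$, and \eqref{int:main} is false for $r=\infty$.
\end{theorem}

\begin{proof}
Let $\mathcal H:=\bigoplus_{N\geq256}\mathcal H_N$ and $x:=\{x_N/N\}_{N\geq256}$. For each $N$, choose a countable dense subset $\mathcal V_N$ of the unit sphere of $K^{\otimes N}$, and mark one of its elements. Let $\mathcal V$ be the set of all sequences $\mathbf v=\{v_N\}$, with $v_N\in\mathcal V_N$, in which all but finitely many terms are the marked ones. This set is countable. Our family consists of the subspaces
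\[
\bigoplus_NG_N\qquad\text{and}\qquad\bigoplus_NG_N(v_N),\quad\mathbf v\in\mathcal V.
\]

Let $y=\{y^N\}\in\mathcal H$ and $N_0\geq256$. Choose $\mathbf v\in\mathcal V$ so that $v_N$ satisfies the conclusion of Lemma \ref{lem:regular} for $y^N$ whenever $N\leq N_0$. Summing over $N$, we get
\[
2p(y)^2\geq\frac12\sum_{N\leq N_0}\|y^N\|^2.
\]
Letting $N_0\to\infty$, we obtain $p(y)\geq\|y\|/2$. Hence $M=\{0\}$ and $\ell\geq1/2$.

For every $\omega\in\overline\Omega_\infty$, the summand $\mathcal H_N$ reduces $T_\omega$, and the restriction of $T_\omega$ to it has the form considered in Lemma \ref{lem:chain}. Since $1-s\geq e^{-2s}$ for $s\in[0,1/2]$, it follows that
\[
\|T_\omega^kx\|\geq N^{-2N-1}\big(1-3N^{-1/2}\big)^k\geq\exp\big(-3N\log N-6kN^{-1/2}\big)
\]
for all $N\geq256$. It remains to take $N:=\lceil k^{2/3}\rceil+255$.
\end{proof}

\begin{remark}
The bound in Theorem \ref{th:counter} is uniform in $\omega$, so it persists even if the weights are chosen with advance knowledge of the number of steps. Among countable families with $\ell\geq1/2$, the worst case of the left-hand side of \eqref{int:main} therefore lies between $\exp(-Ck^{2/3}\log(k+1))$ and $4/(ek)$. Its exact order remains open. So does the question whether $\ell>0$ guarantees a linear rate, for adapted weights, when all the $M_i$ are hyperplanes. We also stress that Theorems \ref{th:adapted} and \ref{th:poly} are existence results, and we make no claim about the cost of computing the weights.
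\end{remark}

\section{Appendix}

The following lemma records the usual representation of the canonical anticommutation relations.

\begin{lemma}\label{lem:car}
There are a real Hilbert space $K$, a unit vector $f\in K$, an orthonormal sequence $\{e_n\}_{n=1}^\infty$ in $K$ with closed span $E$, an increasing sequence of subspaces $K^{(n)}$ of dimension $2^n$ with dense union, and a linear map $\Gamma\colon E\to\mathcal B(K)$ such that, for all $\psi\in E$:
\begin{enumerate}[(i)]
\item $\Gamma(\psi)$ is self-adjoint, $\Gamma(\psi)^2=\|\psi\|^2I$ and $\Gamma(\psi)f=\psi$;
\item $P_{K^{(n)}}\psi=\sum_{m\leq n}\langle\psi,e_m\rangle e_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K$ have an orthonormal basis $\{f_\sigma\}$ indexed by the finite subsets $\sigma$ of $\mathbb Z_+$. Put $f:=f_\emptyset$ and $e_n:=f_{\{n\}}$, and let $K^{(n)}$ be spanned by the $f_\sigma$ with $\sigma\subset\{1,\ldots,n\}$. Then (ii) is clear. Define
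\[
\Gamma_nf_\sigma:=(-1)^{\#\{m\in\sigma\colon m<n\}}f_{\sigma\triangle\{n\}}.
\]
Each $\Gamma_n$ is a self-adjoint involution with $\Gamma_nf=e_n$. For $m<n$, adding or removing $m$ changes the sign in the formula for $\Gamma_n$, while adding or removing $n$ leaves the sign for $\Gamma_m$ unchanged. Hence $\Gamma_m\Gamma_n=-\Gamma_n\Gamma_m$. It follows that $\Gamma(\psi):=\sum_n\langle\psi,e_n\rangle\Gamma_n$ satisfies (i) when $\psi$ is a finite combination of the $e_n$. In particular, $\|\Gamma(\psi)\|=\|\psi\|$, so $\Gamma$ extends to $E$ by continuity and (i) is preserved.
\end{proof}

\end{document}
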